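# Tower of Tattle: How gossip about gossip decays under mutation, and why it takes a loop to save it

Claude

*Autonomous unpublished manuscript*

## Abstract

In the meta-signaling model of Odouard and Price, observers tag agents for the honesty of their gossip, and are watched by further observers without end. Every deviation from the resulting "stern discriminator" norm is strictly costly. We ask whether the norm survives *recurrent* mutation. We study an infinite asexual population under replicator dynamics, in which each locus of a strategy is redrawn without bias at rate $\mu$. If each situation has its own locus, gossip turns to noise for every $\mu>0$ and from every initial population. All but $O(\mu)$ of the agents then become defectors. Under the original stability condition, a population of stern discriminators lasts for time

$$\frac{\big(\log\frac1\mu+\log\log\frac1\mu+O(1)\big)^2}{2\mu\,\log\frac{1}{p(1-\delta)}}\qquad(\mu\to0),$$

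where $p$ is the probability of being observed and $\delta$ is the signaling error rate. Under the same condition, we determine exactly which assignments of situations to loci protect the norm from rare mutation. From every signaling locus, the relation "is judged by" must lead to a *loop*. Finally, for finite genomes that distinguish $D$ levels of observers, the critical mutation rate is of order $p^D$. The proofs allow arbitrary associations between loci.

## Highlights

- A norm can strictly outperform every mutant and still be destroyed by an arbitrarily small mutation rate per locus
- With one locus per situation, an endless tower of observers prolongs honest gossip by a factor of order $\log^2(1/\mu)$
- Where the norm is strictly stable, it survives rare mutation exactly when every signaling locus leads to a locus that helps to judge itself
- Genomes that encode the same norm can have opposite fates, depending on how many levels of observers they tell apart

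## 1 Introduction

Indirect reciprocity needs reputations, and reputations need reports. Odouard and Price (2022) explained how those reports can stay honest. In their model any signal may be watched by an observer, who tags the signaler as good or bad. That tag is another signal, so it may be watched too. Since there is no last observer, no signal escapes scrutiny. They show that their focal strategy, the stern discriminator, earns strictly more than any alternative when it predominates.

That test introduces mutants into an intact population. But inherited rules are miscopied continually, and a rule for the twentieth observer in a chain is almost never used. Selection can do little to repair it. Yet this rule is the only thing that keeps the nineteenth observer honest. So we ask:

> *When does a tower of observers keep gossip honest under recurrent mutation, and when it does not, how long does it stand?*

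We add replicator dynamics and unbiased mutation to the model, keeping the population infinite. The answer depends on the *architecture* of a strategy, meaning which situations are governed by the same locus. There are three results. The statements about survival assume the stability condition of Odouard and Price, and the statements about collapse do not.

1. *The tower falls.* With one locus per situation, gossip decays from every initial population. We find the lifetime of the norm with a sharp constant and a sharp second-order term (Theorem 1).
2. *Only loops prevent this.* Among all architectures, the norm survives rare mutation exactly in those where every signaling locus leads to a cycle of loci that judge one another (Theorem 2).
3. *A loop can be too high up.* If agents have separate rules for $D$ levels and reuse the last rules from there on, the critical mutation rate is of order $p^D$ (Theorem 3).

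Section 2 reviews earlier work, and Section 3 sets up the model and four lemmas. Section 4 treats the tower, Section 5 treats loops, and Section 6 discusses the results. The lemmas are proved in the appendices.

## 2 Background

### 2.1 Enforcement can be stacked without end...

Enforcers need to be policed in turn. Boyd and Richerson (1992) addressed this with a strategy that punishes failures to punish at every order, and Levine and Modica (2016) with an unending sequence of audits. Hurwicz (2008) suggested that guardians could instead form a closed circle. The circles in this paper are made of inherited rules, and no individual ever watches her own watcher.

The idea that it matters whether one trait governs several levels goes back to Axelrod (1986), who linked punishment to meta-punishment. Prietula and Conway (2009) tested that link in simulations and did not find it necessary.

The closest result we know is due to Chassang (2026), in a trading game with observable types and finitely many traits. He proves that enforcement of finite order is not evolutionarily stable, because its highest rule can be dropped at no cost. He also proves that adding a recursive rule, which tests for itself, gives stability, although this can fail to be stochastically stable in finite populations. Our tower has no highest rule, and each of its rules is strictly enforced. The invasion criterion therefore cannot tell it apart from a recursive rule. We show that recurrent mutation does, even in an infinite population.

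### 2.2 ...but selection fades on the way up

Henrich and Boyd (2001) observed that payoff differences shrink at higher orders of punishment, so that a weak force can decide what happens there. Their force was conformist transmission, which supports enforcement. Ours is mutation. Wachter, Evans and Steinsaltz (2008) found a similar unraveling in the theory of aging, where mutations acting late in life weaken selection at earlier ages.

With finitely many types, a strict equilibrium persists under sufficiently rare mutation (see Bauer, Broom and Alonso, 2019). Theorem 1 shows that this fails for the tower. Theorem 3 shows how rare the mutation must be in a finite version of it.

## 3 The model

### 3.1 Definitions

#### 3.1.1 The game

We use Model 2 of Odouard and Price, with pure strategies and compulsory signals. Cooperation costs $\gamma>0$ and gives the partner $\beta>\gamma$. Fix $p,k\in(0,1)$ and $\epsilon,\delta\in(0,\frac12)$. Each agent carries a tag, 0 or 1. In each round:

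1. Each agent is assigned to level $n\ge0$ with probability $(1-p)p^n$. Agents at level 0 are *actors*, and are paired at random. Every agent is watched with probability $p$ by an *observer* one level up, and does not know whether she is watched.
2. Each actor cooperates (c) or defects (d), depending on her partner's tag. Her action is reversed with probability $\epsilon$.
3. Each actor tags her partner, depending on her *base event*: her own tag and her partner's action.
4. An observer at level $n$ sees the base event at the foot of her chain and the $n$ signals sent so far. She tags the agent she is watching, overriding any other tag.

Every signal is reversed with probability $\delta$. An unwatched observer keeps her old tag. Agents begin life with tag 1 with probability $1-\delta$, whatever their strategy. Fitness is the expected total payoff, with round $r\ge 0$ weighted by $k^r$.

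#### 3.1.2 Situations and the focal strategy

A signal *conforms* if a stern discriminator would have intended it in the sender's place. A *situation* $h$ at level $|h|=n$ is a base event followed by $n$ marks, $+$ or $-$, recording which signals conformed. The marks and the signals determine each other. We write $h+$ and $h-$ for the two situations that extend $h$.

The stern discriminator is defined as follows.

- It cooperates exactly with partners tagged 1.
- It signals 1 at the base events $(1,\mathrm c)$ and $(0,\mathrm d)$, and 0 at the other two.
- It signals 1 at every $h+$, and 0 at every $h-$.

Rearranged, the stability condition of Odouard and Price is

$$k(1-p)^2(1-2\epsilon)(1-2\delta)\beta>\gamma\big(1-kp(1-p)\big). \tag{S}$$

#### 3.1.3 Architectures

An *architecture* is a partition of the situations into classes, with one *signaling locus* for each class. Let $\pi(h)$ be the locus that governs $h$. Two further loci, $a_0$ and $a_1$, govern actions toward partners tagged 0 and 1.

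A genotype $g$ has an allele $g_i=\pm1$ at each locus. The allele $+1$ behaves as the stern discriminator wherever that locus applies, and $-1$ does the opposite. In the *full table*, each situation has its own locus. There the signs are only labels, and every pure strategy of the above form is a genotype.

For a population $\nu$, that is, a distribution of genotypes, let $W(g,\nu)$ be the fitness of $g$ and let $x_i$ be the mean of $g_i$. Put

$$\bar x_a=\tfrac12(x_{a_0}+x_{a_1}),\qquad \bar x_h=\tfrac12\big(x_{\pi(h+)}+x_{\pi(h-)}\big).$$

An *unconditional defector* is an agent who intends to defect against both tags.

#### 3.1.4 Mutation and durability

Reproduction is asexual, and each locus is independently redrawn from $\{\pm1\}$, uniformly, at rate $\mu>0$. Let $G_t$ be this mutation process, started from the initial population $\nu_0$. The population at time $t$ is given by

$$\nu_t(\cdot)=\frac{\mathbb E\big[\mathbf 1\{G_t\in\cdot\}\,e^{\int_0^tW(G_u,\nu_u)\,du}\big]}{\mathbb E\big[e^{\int_0^tW(G_u,\nu_u)\,du}\big]}. \tag{1}$$

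This is the standard lineage, or Feynman–Kac, form of the replicator–mutator equation. It also makes sense with infinitely many loci, and it has a unique solution (Appendix A.2).

The *stern start* is the initial population in which every allele is $+1$. We call an architecture *durable* if, from the stern start,

$$\inf_{t\ge0}x_i(t)\to1\quad\text{as }\mu\to0,\qquad\text{for every locus } i.$$

Below, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on the parameters of the game.

### 3.2 Analysis

#### 3.2.1 What a locus is worth

Fix a population. For round $r$, define three quantities.

- $P_r(h)$ is the probability that a focal agent faces situation $h$. It depends on her genotype only through her own tag, and only when $|h|=0$.
- $Q_r(z)$ is the frequency of tag $z$.
- $X_r(z)$ is the population mean of $\mathbf 1\{\text{tag}=z\}\cdot\frac12(g_{\pi(z,\mathrm c)}+g_{\pi(z,\mathrm d)})$.

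Put $q=p(1-\delta)$. Because of errors, every agent has each tag with probability at least $\delta$. Hence $Q_r(z)\ge\delta$, and

$$\sum_{|h|=n}P_r(h)=(1-p)p^n,\qquad (1-p)\delta\epsilon\,(p\delta)^{|h|}\le P_r(h)\le q^{|h|}. \tag{2}$$

Let $\kappa_1=kp(1-p)(1-2\epsilon)(1-2\delta)^2\beta$, and let $\kappa_2$ be the left side of (S).

**Lemma 1 (payoffs).** *For genotypes $g,g'$, put $d_i=(g_i-g_i')/2$. Then*

$$
\begin{aligned}
W(g,\nu)-W(g',\nu)=\sum_{r\ge0}k^r\Big\{&\kappa_1\theta_r\bar x_a\sum_hP_r(h)\,\bar x_h\,d_{\pi(h)}\\
&+(1-p)(1-2\epsilon)\sum_{z=0,1}\big[\kappa_2\theta_r\bar x_aX_r(z)-(2z-1)\gamma Q_r(z)\big]d_{a_z}\Big\}.
\end{aligned}\tag{3}
$$

*Here $P_r$ is computed for $g'$, and the factors $\theta_r\in[1,2]$ depend on $g$ and $\nu$.*

Let $\sigma_i(g,t)$ be half the gain at time $t$ from carrying $+1$ instead of $-1$ at locus $i$, with the rest of $g$ fixed. For a signaling locus, (3) gives

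$$\sigma_i=\tfrac12\kappa_1\bar x_a\sum_rk^r\theta_r\sum_{h:\,\pi(h)=i}P_r(h)\,\bar x_h. \tag{4}$$

So selection on a rule is the product of how often it is used and how well it is judged. If $\bar x_a\ge\frac12$ and $x_j\geq0$ at all signaling loci, keeping only the term $r=0$ gives

$$\sigma_i\ge\tfrac14\kappa_1\sum_{h:\,\pi(h)=i}P_0(h)\,\bar x_h. \tag{5}$$

#### 3.2.2 One locus at a time

Loci become associated under selection, so the means $x_i$ do not obey closed equations. The next lemma replaces such equations with inequalities. Define

$$s_i(t)=\max_g|\sigma_i(g,t)|,\qquad b_i(t)=\min\Big\{1,\ e^{-\mu t}+\int_0^te^{-\mu(t-u)}s_i(u)\,du\Big\}.$$

**Lemma 2 (linkage).**

*(a) For any initial population, the mean of $g_i$ under $\nu_t$, conditional on all other loci, is at most $b_i(t)$ in absolute value. In particular $|x_i(t)|\le b_i(t)$.*

*(b) Suppose $\sigma_i(g,t)\ge\alpha(t)$ for all $g$ and all $t\in[t_0,t_1]$, with $\alpha$ bounded and measurable. Then $x_i\ge u$ on this interval, where*

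$$\dot u=\alpha(t)(1-u^2)-\mu u,\qquad u(t_0)=-1.$$

*The same holds with the two alleles exchanged. From the stern start with $t_0=0$, we may take $u(0)=1$ in the bound for $x_i$.*

*(c) Take the stern start and a finite set $K$ of loci. Suppose that for $t\le t_1$, every genotype that is not all $+1$ on $K$ would gain at least $c$ by becoming so. Then $x_i(t)\ge1-|K|\mu/c$ for $i\in K$ and $t\le t_1$.*

We will often use one elementary comparison. For $u\le 1$ and a constant $\alpha_0>0$,

$$u(0)=1\ \text{ and }\ \dot u\ge\alpha_0(1-u^2)-\mu u\quad\Longrightarrow\quad u\ge1-\mu/\alpha_0. \tag{6}$$

Indeed $u$ stays positive, so $\dot u\ge\alpha_0(1-u)-\mu$.

Also, (4) and Lemma 2(a) give, for a signaling locus and $C_0=\kappa_1/(1-k)$,

$$s_i\le C_0\sup_{r,g}\sum_{h:\,\pi(h)=i}P_r(h)\max\{b_{\pi(h+)},b_{\pi(h-)}\}. \tag{7}$$

#### 3.2.3 Cooperation follows gossip

Let the *core* $K$ consist of the two action loci and the loci of the four base events. Let $K^+$ be the core together with the loci of the level-1 situations.

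**Lemma 3 (honest gossip sustains cooperation).** *Assume (S). There are $\eta\in(0,\frac12]$ and $C$ with the following property, in every architecture. From the stern start, suppose $x_i\ge1-\eta$ for all $i\in K^+$ throughout $[0,t_1]$. Then, throughout $[0,t_1]$, we have $x_i\ge0$ at every signaling locus and $x_i\ge1-C\mu$ on $K$.*

For the opposite direction, put

$$Z(t)=\max_{|h|=0}b_{\pi(h)}(t)+\sup_{r,g}\sum_hP_r(h)\,|\bar x_h|.$$

**Lemma 4 (noise ends cooperation).** *There are $\eta'>0$ and $C$ with the following property, in every architecture and from every initial population. If $Z(t)\le\eta'$ for all $t\ge t_0$, then for all $t\ge t_0+2/\mu$, all but a fraction $C\mu$ of the agents are unconditional defectors.*

## 4 The tower

In this section the architecture is the full table, and we identify each situation with its locus.

### 4.1 Invasion: check

Assume (S). If stern discriminators make up at least $1-\eta/2$ of the population, they strictly outperform every other genotype (Appendix A.3). Thus one invasion barrier works against all mixtures of mutants. The collapse below is not due to a mutant that the original analysis missed.

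### 4.2 Durability: fail

Put

$$\Lambda=\log\frac1\mu,\qquad \ell=\log\frac1q,\qquad T(M)=\frac{(\Lambda+\log\Lambda+M)^2}{2\ell\mu}.$$

**Theorem 1 (lifetime).** *Take the full table.*

*(a) Assume (S) and fix a level $n$. There are $M$ and $C$, depending on $n$, such that the following holds for all small $\mu$. From the stern start and for all $t\le T(-M)$, we have $x_i(t)\ge1-C\mu$ at both action loci and at all signaling loci of level at most $n$.*

*(b) There are $M$ and $C$ such that the following holds for all small $\mu$. From every initial population and for all $t\ge T(M)$, we have $|x_i(t)|\le\mu$ at every signaling locus, and all but a fraction $C\mu$ of the agents are unconditional defectors.*

The collapse is therefore abrupt: it takes place within a fraction $O(1/\Lambda)$ of the lifetime. Part (b) also says that no other norm, or mixture of norms, lasts appreciably longer.

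Here is the intuition. Selection at level $n$ has strength about $q^nx_{n+1}$, where $x_{n+1}$ is the mean allele one level up. Levels with $q^n<\mu$ begin to decay at once. A lower level holds until $x_{n+1}$ has fallen to about $\mu/q^n$, which takes a further time of about $(\Lambda-n\ell)/\mu$. These delays sum to about $\Lambda^2/(2\ell\mu)$.

#### 4.2.1 No population lasts longer

*Proof of (b).* Let $Y_n(t)=\max_{|h|=n}b_h(t)$. By (2) and (7),

$$Y_n(t)\le e^{-\mu t}+C_0q^n\int_0^te^{-\mu(t-u)}Y_{n+1}(u)\,du.$$

Iterate this inequality. Since $Y_n\le1$, the remainder after $J$ steps is at most $(C_0t)^J/J!$, which tends to zero. So for every $n$,

$$Y_n(t)\le e^{-\mu t}\sum_{j\ge0}\frac{(C_0t)^j}{j!}\,q^{j(j-1)/2}. \tag{8}$$

The series is the classical deformed exponential. To bound it, write $C_0t=(\mu t/\Lambda)(C_0\Lambda/\mu)$. Maximizing a quadratic in $j$ gives

$$(C_0\Lambda/\mu)^jq^{j(j-1)/2}\le\exp\frac{(\Lambda+\log\Lambda+C_1)^2}{2\ell},\qquad C_1=\log C_0+\frac\ell2.$$

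The remaining factors sum to $e^{\mu t/\Lambda}$. Hence

$$\log Y_n(t)\le-\Big(1-\frac1\Lambda\Big)\mu t+\frac{(\Lambda+\log\Lambda+C_1)^2}{2\ell}.$$

For $\Lambda>1$ the right side decreases in $t$. At $t=T(M-1)$ it equals

$$-\big(2M-2C_1-3+o(1)\big)\frac{\Lambda}{2\ell},$$

which is below $-\Lambda$ if $M$ is large and $\mu$ is small. So from time $T(M-1)$ on, every $Y_n$ is at most $\mu$, and $Z\le2\mu$. For small $\mu$ we have $T(M)-T(M-1)\ge2/\mu$, and Lemma 4 finishes the proof. ∎

#### 4.2.2 Stern discriminators last this long

The lower bound follows a single chain of conforming observers. It uses the next lemma, which is proved in Appendix B.

**Lemma 5 (the collapse descends slowly).** *Fix $c>0$ and put $R_j=cq^j/\mu$. There is $M=M(c,q)$ such that the following holds for all small $\mu$. Let $\tau_1\le\mu T(-M)$. Let $u_0,u_1,\ldots:[0,\tau_1]\to[0,1]$ be absolutely continuous, with $u_j(0)=1$ and*

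$$u_j'\ge R_j\,u_0\cdots u_{j-1}\,u_{j+1}\,(1-u_j^2)-u_j. \tag{9}$$

*Then $u_0\ge1-2/R_0$ throughout $[0,\tau_1]$.*

*Proof of (a).* We may assume $n\ge1$. Let $t_1$ be the smaller of $T(-M)$ and the first time that some $x_i$, $i\in K^+$, reaches $1-\eta$. Lemma 3 applies on $[0,t_1]$, and so does (5).

Fix $h$ with $|h|\le n$. Let $h_j$ be $h$ followed by $j$ marks $+$, and put $y_j=x_{h_j}\ge0$. For $j\ge1$, the agent facing $h_j$ is an observer, whose genotype is independent of what she sees. She conforms with probability

$$\tfrac12\big(1+(1-2\delta)y_j\big)\ge(1-\delta)y_j.$$

Thus $P_0(h_{j+1})\ge q\,y_j\,P_0(h_j)$ for $j\ge1$. Using (2) for $h_0$ and $h_1$, we get $P_0(h_j)\ge c\,q^jy_0\cdots y_{j-1}$, with $c$ depending on $h$. Since $\bar x_{h_j}\ge y_{j+1}/2$, inequality (5) gives

$$\sigma_{h_j}\ge\alpha_j(t):=c_h\,q^j\,y_0\cdots y_{j-1}\,y_{j+1},$$

where $c_h>0$ depends only on $h$ and the game.

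Let $u_j$ solve the equation of Lemma 2(b) with coefficient $\alpha_j$ and $u_j(0)=1$. Then $0\le u_j\le y_j$ for every $j$. In the time variable $\tau=\mu t$, the $u_j$ therefore satisfy (9) with $c=c_h$.

Choose $M$ to work in Lemma 5 for each of the finitely many $h$. Then $x_h\ge1-2\mu/c_h$ on $[0,t_1]$. Lemma 3 gives $x_i\ge1-C\mu$ at the action loci. For small $\mu$ all these bounds exceed $1-\eta$, so $t_1=T(-M)$. ∎

## 5 Loops

### 5.1 Who judges whom

Now take any architecture. Its *judging graph* has the signaling loci as vertices. For each situation $h$, it has edges from $\pi(h)$ to $\pi(h+)$ and to $\pi(h-)$. An edge $i\to j$ means that a use of $i$ can be judged by a use of $j$.

A *loop* is a directed cycle, possibly of length one. A locus *leads to a loop* if it lies on one or a directed path from it reaches one. Every vertex has an outgoing edge, so every locus leads to an infinite regress or to a loop. The full table has only regresses.

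### 5.2 Durability: check, given loops

**Theorem 2 (loops).**

*(a) If a signaling locus $i$ does not lead to a loop, then $x_i(t)\to0$ for every $\mu>0$ and every initial population. If the graph has no loops at all, then eventually all but a fraction $C\mu$ of the agents are unconditional defectors.*

*(b) Assume (S), and suppose that every signaling locus leads to a loop. Then for each locus $i$ there is $C_i$, depending also on the architecture, such that $x_i(t)\ge1-C_i\mu$ from the stern start, for all $t\geq 0$ and all $\mu>0$.*

*Hence, under (S), an architecture is durable if and only if every signaling locus leads to a loop.*

The idea of (a) is that only finitely many edges carry much weight. To retain information along any other edge, a locus needs a judge that retains much more. An infinite path cannot keep meeting this demand.

*Proof of (a).* Put $y_j=\limsup_{t\to\infty}b_j(t)\in[0,1]$. The definition of $b_j$ gives $y_j\le\mu^{-1}\limsup_t s_j(t)$.

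Choose $N$ with $C_0p^N/\mu\le\frac14$. Call an edge *low* if it comes from a situation $h$ with $|h|<N$. There are finitely many low edges. Let $m_j$ be the maximum of $y_{j'}$ over low edges $j\to j'$, or zero if there are none. Let $M_j$ be the supremum of $y_{j'}$ over all edges $j\to j'$.

For $N'>N$, split the sum in (7) into levels below $N$, levels from $N$ to $N'-1$, and the rest. The first two parts contain finitely many situations. By (2),

$$\limsup_ts_j(t)\le C_0\big(m_j+p^NM_j+p^{N'}\big).$$

Letting $N'\to\infty$ gives

$$y_j\le\frac{C_0}{\mu}m_j+\frac14M_j.$$

So if $y_j>0$, there is either a low edge $j\to j'$ with $y_{j'}>0$, or an edge $j\to j'$ with $y_{j'}\ge2y_j$.

Suppose $y_i>0$, and follow such edges forever, starting from $i$. The walk never repeats a vertex, because $i$ does not lead to a loop. It therefore uses only finitely many low edges. After the last of them, $y$ at least doubles at every step. This contradicts $y\le1$. Hence $b_i\to0$, and so $x_i\to0$.

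If there are no loops, this applies to every signaling locus. By (2), $Z(t)\to0$, and Lemma 4 applies. ∎

*Proof of (b).* Take the signaling loci of $K^+$, together with $i$ if it is a signaling locus. Add a path from each of them to a loop, and add those loops. The result is a finite set $F$ in which every locus has an edge to a locus of $F$.

Let $t_1$ be the first time that some $x_j$, with $j\in F\cup\{a_0,a_1\}$, reaches $1-\eta$. Lemma 3 applies up to time $t_1$. For $j\in F$, choose a situation $h$ that gives an edge from $j$ into $F$. Then $\bar x_h\ge\frac14$, so (2) and (5) give $\sigma_j\ge c_j$, with $c_j>0$ independent of $\mu$.

Lemma 2(b) and (6) now give $x_j\ge1-\mu/c_j$. Lemma 3 gives $x_j\ge1-C\mu$ at the action loci. For small $\mu$ these bounds exceed $1-\eta$, so $t_1=\infty$. For the remaining $\mu$, enlarge $C_i$ until the claim is trivial. ∎

### 5.3 Counting to $D$

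The full table has infinitely many loci, so its total mutation rate is infinite. The collapse does not depend on this feature.

For $D\ge1$, consider agents who *count to $D$*. Each base event has its own locus. A situation at level $n\ge1$ is governed by the locus $(\min\{n,D\},\pm)$, where the sign is its last mark. There are $2D+6$ loci, and the two loci $(D,\pm)$ judge themselves. By Theorem 2, each of these architectures is durable under (S), but the mutation rate it tolerates falls exponentially in $D$.

**Theorem 3 (critical mutation rate).** *There are constants $c_1,c_2,C>0$, independent of $D$, such that the following hold for agents who count to $D$.*

*(a) If (S) holds and $\mu\le c_1p^D$, then from the stern start and for all $t$, we have $x_i\ge\frac12$ at every locus and $x_i\ge1-C\mu$ on the core.*

*(b) If $\mu\ge c_2p^D$, then from every initial population $x_i\to0$ at every signaling locus. Eventually all but a fraction $C\mu$ of the agents are unconditional defectors.*

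*Proof.* (a) Let $t_1$ be the first time that any $x_i$ reaches $1-\eta$. Each mark has probability at least $\delta$, so the situations governed by $(n,\pm)$ have total probability at least $\delta(1-p)p^n$. Each base event has probability at least $(1-p)\delta\epsilon$. Up to time $t_1$, (5) therefore gives $\sigma_i\ge cp^D$ at every signaling locus.

By Lemma 2(b) and (6), these loci satisfy $x_i\ge1-c_1/c$. Lemma 3 gives $x_i\ge1-C\mu\ge1-Cc_1$ on the core. If $c_1$ is small, both bounds exceed $1-\eta$, so $t_1=\infty$.

(b) Let $y$ be the larger of $\limsup_t b_{(D,+)}$ and $\limsup_t b_{(D,-)}$. Levels $D$ and above have total probability $p^D$. By (7),

$$y\le\frac{C_0p^D}{\mu}\,y,$$

so $y=0$ if $c_2=2C_0$. Applying (7) at levels $D-1,D-2,\dots,0$ in turn shows that $b_i\to0$ at every signaling locus. Then $Z\to0$, and Lemma 4 applies. ∎

At $\mu=c_2p^D$, the total mutation rate is $O(Dp^D)$. So an arbitrarily small total rate can destroy the norm in a finite genome.

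## 6 Discussion

### 6.1 A fourth stabilizer

Odouard and Price identified three stabilizers: aligned norms, meta-signaling and error. Under recurrent mutation a fourth is needed, which is that rules must be *reused*. Reuse lets a signal made at one level be judged, eventually, by the same inherited rule at a higher level.

This supports their emphasis on a system that is turned toward maintaining itself. Their own verbal rule, to reward the signals one agrees with, is the same at every level. Our results show why that matters. When the same behavior is stored level by level, it earns the same payoffs and resists the same invaders, but it does not last.

### 6.2 What the tower buys

Without observers, signaling loci are neutral, and from the stern start they decay as $e^{-\mu t}$. The full tower multiplies this time scale by only about $\log^2(1/\mu)/(2\ell)$. To the accuracy of Theorem 1, the benefit $\beta$, the cost $\gamma$ and the discount factor $k$ do not affect the lifetime, as long as (S) holds. Loops, by contrast, make the lifetime infinite when mutation is rare enough.

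### 6.3 The cost of fine distinctions

Merging signaling loci preserves paths to loops, so under (S) it cannot destroy durability. Splitting them can. Theorem 3 makes this quantitative. Under (S), the largest number of levels that agents can safely tell apart is

$$\frac{\log(1/\mu)}{\log(1/p)}+O(1).$$

A limit on what agents can distinguish may therefore be what protects their honesty.

### 6.4 Limits of the assumptions

We assumed no independence between loci and no additivity of their effects. We did assume an infinite asexual population, a common mutation rate, and mutation that favors neither allele. A bias toward the stern allele would itself preserve some information, and our results do not cover it.

In our architectures each situation is governed by one locus. We do not treat encodings in which an observer's verdict is computed from several of her own loci. Finally, when only some loci lead to loops, Theorem 2 shows that the others become noise, but does not decide whether cooperation survives.

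### 6.5 Conclusions

An endless supply of observers makes every lie costly, but it does not preserve the rules that the observers use. In this model, their survival depends on the judging graph. Two questions seem worth pursuing next.

1. *Finite populations.* Drift will also erode the upper levels. How does the lifetime depend jointly on $\mu$ and the population size?
2. *Evolving architectures.* If loci can be duplicated and merged, does selection maintain the loops on which the norm depends?

## Appendix A: The four lemmas

### A.1 Proof of Lemma 1

A focal agent's tag is a two-state Markov chain. Let $\Gamma_r^g(z)$ be the probability that her next tag is 1, given genotype $g$ and current tag $z$. Put $\rho_r=\Gamma_r^g(1)-\Gamma_r^g(0)$.

Her current tag affects her next tag only if she is an unwatched observer or a watched actor. Each case has probability $p(1-p)$. Hence

$$\rho_r=p(1-p)(1+\zeta_r)\in[0,\tfrac12], \tag{10}$$

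where $\zeta_r\in[-1,1]$ is the effect of her current tag on the probability that, as a watched actor, she receives a 1.

Let $\phi_r$ be the probability of tag 1 in round $r$ under $g$, minus that under $g'$. Then

$$\phi_0=0,\qquad\phi_{r+1}=\rho_r\phi_r+\psi_r,$$

where $\psi_r$ is the average of $\Gamma_r^g(z)-\Gamma_r^{g'}(z)$ over the tag distribution of $g'$. We claim that

$$\psi_r=p(1-2\delta)^2\sum_hP_r(h)\,\bar x_h\,d_{\pi(h)}+(1-p)^2(1-2\epsilon)(1-2\delta)\sum_zX_r(z)\,d_{a_z}. \tag{11}$$

For the first term, suppose she faces $h$ and is watched. If she conforms, she receives a 1 with probability $\frac12(1+(1-2\delta)x_{\pi(h+)})$. Otherwise that probability is $\frac12(1-(1-2\delta)x_{\pi(h-)})$. The difference is $(1-2\delta)\bar x_h$. Replacing $g'$ by $g$ changes her probability of conforming by $(1-2\delta)d_{\pi(h)}$.

For the second term, she is an unwatched actor with probability $(1-p)^2$. Against a partner tagged $z$, her probability of acting as the norm prescribes changes by $(1-2\epsilon)d_{a_z}$. The same calculation as before, applied to the partner's alleles, gives the factor $(1-2\delta)X_r(z)$. This proves (11).

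Her partner cooperates more often with tag 1 than with tag 0, by the amount $(1-2\epsilon)\bar x_a$. The payoff difference in round $r$ is therefore

$$(1-p)(1-2\epsilon)\Big[\beta\bar x_a\phi_r-\gamma\sum_z(2z-1)Q_r(z)\,d_{a_z}\Big].$$

Solving the recursion for $\phi_r$ gives $\sum_rk^r\phi_r=\sum_rk^{r+1}\theta_r\psi_r$, where

$$\theta_r=1+k\rho_{r+1}+k^2\rho_{r+1}\rho_{r+2}+\cdots\in[1,2]. \tag{12}$$

Substituting (11) gives (3). ∎

### A.2 The dynamics, and proof of Lemma 2

Each tag is determined by errors, one tag from the previous round, and the genotypes of a group of agents with bounded mean size. So the payoff in round $r$ involves $O(r+1)$ genotypes on average. Coupling these genotypes shows that $W(g,\nu)$ is Lipschitz in $\nu$ in total variation, uniformly in $g$.

Since $W$ is also bounded, Picard iteration gives a unique solution of (1). Truncating rounds and levels shows that $W$ is jointly continuous in the product and weak topologies. In particular, $x_i(t)$ and $s_i(t)$ are continuous.

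Now fix a finite set $K$ of loci. In (1), condition on the entire path of $G$ outside $K$. The coordinates in $K$ remain a finite Markov chain with the same mutation rates. Give a configuration $\xi$ on $K$ the time-dependent fitness

$$w_t(\xi)=W\big((\xi,G_t^{K^c}),\nu_t\big).$$

By the forward equation for this chain, its weighted and normalized law $m_t$ solves the finite replicator–mutator equation with fitness $w_t$. By (1), the law of $g_K$ under $\nu_t$, given the other loci, is an average of these laws $m_t$. It is therefore enough to prove each bound for $m_t$, uniformly in the path.

For $K=\{i\}$, the mean $v$ of $m_t$ satisfies

$$\dot v=\sigma_i(G_t,t)(1-v^2)-\mu v,\qquad |v|\le1.$$

Variation of constants gives (a), and comparison of scalar equations gives (b). From the stern start, $v(0)=1$.

For (c), let $\omega$ be the mass that $m_t$ gives to the all-$+1$ configuration. Each locus changes allele at rate $\mu/2$, so

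$$\dot\omega\ge c\,\omega(1-\omega)-\tfrac12|K|\mu\,\omega,\qquad\omega(0)=1.$$

Hence $\omega\ge1-|K|\mu/(2c)$. Each allele in $K$ has mean at least $2\omega-1$, which gives (c). ∎

### A.3 Proof of Lemma 3

*No signaling mean becomes negative.* Let $f(t)$ be the supremum of $\max\{0,-x_i(t)\}$ over signaling loci. Since $\bar x_a\ge0$, (4) gives $\sigma_i\ge-C_0f$. Lemma 2(b) then gives $x_i(t)\ge-C_0\int_0^tf$. So $f(t)\le C_0\int_0^tf$, and $f=0$ by Grönwall's inequality.

*The conforming core has a fixed advantage.* Let $g$ be all $+1$ on $K$. Let $g'$ agree with $g$ outside $K$ and differ somewhere in $K$. In (3), every $d_i$ is 0 or 1, and every signaling term is nonnegative.

The means at level 1 are at least $1-\eta$. So a watched actor of genotype $g$ receives a 1 with probability within $\eta/2$ of $(1-\delta)^2+\delta^2$, whatever her tag. Thus $|\zeta_r|\le\eta$, and (10) and (12) give

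$$\theta_r\ge\frac1{1-kp(1-p)(1-\eta)}.$$

Also $X_r(z)\ge Q_r(z)-\eta\ge(1-\eta/\delta)Q_r(z)$. For $\eta<\delta$, each square bracket in (3) is therefore at least

$$Q_r(z)\left[\frac{\kappa_2(1-\eta)(1-\eta/\delta)}{1-kp(1-p)(1-\eta)}-\gamma\right].$$

By (S), we can fix $\eta$ so that this exceeds a positive constant. So a difference at an action locus costs $g'$ at least a fixed amount.

A difference at the locus of a base event also costs at least $\kappa_1(1-\eta)^2(1-p)\delta\epsilon$, by (2) and the term $r=0$. Hence $W(g,\nu_t)-W(g',\nu_t)\ge c$, and Lemma 2(c) completes the proof. ∎

The same estimates prove the claim in Section 4.1. If stern discriminators have frequency at least $1-\eta/2$, then every $x_i\ge1-\eta$. Taking $g$ to be the stern discriminator, every locus at which $g'$ differs contributes a strictly positive amount to (3).

### A.4 Proof of Lemma 4

We first show that $|X_r(z)|\le Z$. Let $i$ be the locus of a base event, and let $H(g)$ be the probability that genotype $g$ has tag $z$ in round $r$. Write $H=H_0+g_iH_1$, where $H_0$ and $H_1$ do not depend on $g_i$. Then

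$$\mathbb E[g_iH]=\mathbb E[g_iH_0]+\mathbb E[H_1].$$

The first term is at most $b_i$ in absolute value, by Lemma 2(a). For the second, apply Appendix A.1 to two genotypes that differ only at $i$. Since $\rho_r\le\frac12$,

$$|H_1|=\tfrac12|\phi_r|\le\sup_{r'}|\psi_{r'}|\le\sup_{r',g}\sum_hP_{r'}(h)|\bar x_h|.$$

As $X_r(z)$ is the average of two such expectations, $|X_r(z)|\le Z$.

Take $\eta'=\gamma\delta/(4\kappa_2)$. For $t\ge t_0$, the square bracket in (3) is at most $-\gamma\delta/2$ when $z=1$, and at least $\gamma\delta/2$ when $z=0$. At both action loci, the defecting allele thus has selection coefficient at least $c=(1-p)(1-2\epsilon)\gamma\delta/4$ on every background.

Apply Lemma 2(b) to that allele with $\alpha=c$. We may assume $\mu\le c$, since otherwise the conclusion is trivial with $C=2/c$.

While $u\le0$, we have $\dot u\ge\mu(1-u^2+|u|)\ge\mu$. So $u$ reaches 0 within time $1/\mu$. After that, $\dot u\ge c(1-u)-\mu$. From a further time $1/\mu$ onward,

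$$1-u\le e^{-c/\mu}+\mu/c\le2\mu/c.$$

Each cooperating allele then has frequency at most $\mu/c$. So at most a fraction $2\mu/c$ of the agents carry either one. ∎

## Appendix B: Proof of Lemma 5

Let $N$ be the largest index with $R_N\ge16/(1-q)$. Then $N=\Lambda/\ell+O(1)$, and $N\geq2$ for small $\mu$. For $1\le j\le N$, let $S_j$ be the first time that $u_{j+1}=8/R_j$. Put $S_j=\infty$ if this does not happen in $[0,\tau_1]$.

**Step 1: the lower levels hold.** We claim that on $[0,\min\{S_j,\tau_1\}]$,

$$u_0\cdots u_j\ge\tfrac12,\qquad u_j\ge\tfrac34,\qquad u_l\ge1-2/R_l\quad(l<j). \tag{13}$$

As long as the product is at least $\frac12$, the coefficient of $1-u_j^2$ in (9) is at least 4. For $l<j$, the coefficient of $1-u_l^2$ is at least $R_l/2$. Comparison (6), with $\mu$ replaced by 1, gives the last two bounds in (13). They imply

$$u_0\cdots u_j\ge1-\frac14-\sum_{l<j}\frac2{R_l}\ge\frac34-\frac2{(1-q)R_N}\ge\frac58.$$

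By continuity the product never reaches $\frac12$, which proves (13).

If $S_1=\infty$, then (13) with $j=1$ proves the lemma. Suppose instead that $S_1\le\tau_1$. Up to time $S_j$ we have $u_j\ge\frac34>8/R_{j-1}$. It follows that

$$S_N<S_{N-1}<\cdots<S_1.$$

**Step 2: each level adds a delay.** Fix $2\le j\le N$, and write $\tau=S_j+v$ on $[S_j,S_{j-1}]$. Since $u_{j+1}'\ge-u_{j+1}$, we have $u_{j+1}\ge(8/R_j)e^{-v}$. By (13) for $j-1$, we also have $u_0\cdots u_{j-1}\ge\frac12$. So (9) gives

$$u_j'\ge4e^{-v}(1-u_j^2)-u_j,\qquad u_j(S_j)\ge\tfrac34.$$

The function $w(v)=\frac12(1+v)e^{-v}$ is at most $\frac12$ and satisfies $w'=\frac12e^{-v}-w$. It is therefore a subsolution, and $u_j\ge w$.

Put $\Delta=S_{j-1}-S_j$. At the right endpoint, $8/R_{j-1}\ge w(\Delta)$, that is,

$$\Delta\ge\log(R_{j-1}/16)+\log(1+\Delta).$$

With $m=N-j+1$, we have $\log(R_{j-1}/16)\ge m\ell$. Hence $\Delta\ge m\ell$, and then $\Delta\ge m\ell+\log(m\ell)$.

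**Step 3: adding the delays.** Summing over $m=1,\dots,N-1$ and using Stirling's formula,

$$S_1\ge\frac{\ell N(N-1)}2+\log\big((N-1)!\big)+(N-1)\log\ell=\frac{\Lambda^2+2\Lambda\log\Lambda}{2\ell}+O(\Lambda).$$

On the other hand,

$$\mu T(-M)=\frac{\Lambda^2+2\Lambda\log\Lambda-2M\Lambda+o(\Lambda)}{2\ell}.$$

If $M$ is large and $\mu$ is small, then $S_1>\mu T(-M)\ge\tau_1$. This contradicts $S_1\le\tau_1$. ∎

## References

Axelrod, R. (1986). An evolutionary approach to norms. *American Political Science Review*, 80(4):1095–1111.

Bauer, J., Broom, M., and Alonso, E. (2019). The stabilisation of equilibria in evolutionary game dynamics through mutation: mutation limits in evolutionary games. arXiv:1905.07839.

Boyd, R. and Richerson, P. J. (1992). Punishment allows the evolution of cooperation (or anything else) in sizable groups. *Ethology and Sociobiology*, 13(3):171–195.

Chassang, S. (2026). Interactive alignment. arXiv:2607.25019.

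Henrich, J. and Boyd, R. (2001). Why people punish defectors. *Journal of Theoretical Biology*, 208:79–89.

Hurwicz, L. (2008). But who will guard the guardians? *American Economic Review*, 98(3):577–585.

Levine, D. K. and Modica, S. (2016). Peer discipline and incentives within groups. *Journal of Economic Behavior & Organization*, 123:19–30.

Odouard, V. V. and Price, M. H. (2022). Tit for tattling: Cooperation, communication, and how each could stabilize the other. arXiv:2201.06792.

Prietula, M. J. and Conway, D. (2009). The evolution of metanorms: quis custodiet ipsos custodes? *Computational and Mathematical Organization Theory*, 15. doi:10.1007/s10588-009-9056-4.

Wachter, K. W., Evans, S. N., and Steinsaltz, D. R. (2008). The age-specific force of natural selection and walls of death. arXiv:0807.0483.
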